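# Learning Deterministic Visibly Pushdown Automata Under Few Stack Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michaliszyn and Otop showed that deterministic visibly pushdown automata are learnable in polynomial time if the stack can be read, every word may overwrite it arbitrarily often, and counterexamples have minimal size. We determine how many of these overwrites, called resets, are needed. We consider $n$-state targets over alphabets of polynomial size, uncompressed queries, and minimal-size counterexamples that show a difference in acceptance or in stack content.

With at most $k$ resets per word, where $1\le k\le n/168$, every learner needs queries of total size $2^{\Omega(n^2/k^2)}$. The bound is unconditional. It holds for randomized learners that pay neither for computation nor for reading counterexamples. Conversely, time $2^{O(n^2/k^2)}\cdot\mathrm{poly}(n)$ suffices with $k$ resets per counterexample and $2k+3$ per query. Hence $\Theta(n/\sqrt{\log n})$ resets per word are necessary and sufficient for polynomial-time learning. Over suitable fixed alphabets, we locate this threshold up to a factor $O(\log\log n)$.

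**Keywords and phrases** visibly pushdown automata, active learning, lower bounds

## 1 Introduction

In a visibly pushdown automaton, each input letter dictates whether the automaton pushes, pops or leaves the stack alone [1]. Deterministic visibly pushdown automata (DVPA) share many good properties with finite automata, but two differences obstruct active learning in the style of $L^*$ [2]. Minimization is NP-complete [5], and the shortest word separating two DVPA can be exponentially long.

Michaliszyn and Otop [11] addressed the first obstacle by making the stack accessible. Their learner sees the stack of the target, and words may contain *control letters*, which replace the stack content. We call such a replacement a *reset*.

The number of resets governs the second obstacle. With unlimited resets and minimal-size counterexamples, learning takes time polynomial in the target [11, Theorem 7]. With one reset per query, the time is polynomial in the target and in the counterexamples, which may be exponentially long [11, Theorem 9]. Polynomial time is then recovered by compressing both counterexamples and queries [11, Theorem 12].

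A system under test has to execute a query letter by letter, however the query is written down, and every reset is an intervention in that execution. It is therefore natural to ask how far the number of resets in [11, Theorem 7] can be reduced without compression. We give the whole trade-off, up to a constant factor in the exponent.

### 1.1 Our framework

We allow $k$ resets in a counterexample and $K\ge k$ resets in a query. Queries are uncompressed. The teacher returns counterexamples of minimal size, and these may show a difference either in acceptance or in stack content. For targets with $n$ states, we prove the following.

- For $1\le K\le n/168$, every learner needs queries of total size $2^{\Omega(n^2/K^2)}$ on some target with alphabets of size $O(n^2/K^2)$ (Theorem 3). The teacher's answers are free, so compressing the counterexamples alone does not help. For $k=0$ and $K=1$, this is a $2^{\Omega(n^2)}$ lower bound in the single-reset framework of [11].
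- For $1\le k\le n$, two inequivalent DVPA with at most $n$ states and common alphabets have a counterexample with $k$ resets and size $k\cdot 2^{O(n^2/k^2)}$ (Theorem 8).
- Such counterexamples can be processed with $K=2k+3$. This gives a learner that runs in time $2^{O(n^2/k^2)}$ times a polynomial in the size of the target (Theorem 11).

Thus [11, Theorem 7] can be improved to $O(n/\sqrt{\log n})$ resets per word, and no further. Even over fixed alphabets, $\Omega(n/(\sqrt{\log n}\,\log\log n))$ resets are needed (Corollary 12).

The second result cannot be obtained by cutting runs of the product automaton at repeated states, as this puts $n^2$ in place of $n$. We show instead that a short reset-free segment either adds many dimensions to a certain vector space, or adds everything that a segment of any length could add.

### 1.2 Related work

Without stack access, DVPA can be learned in time polynomial in the counterexamples and in a canonical automaton, which may be exponentially larger than the target [7, 8]. Marušić and Worrell [10] handle exponentially large counterexamples for weighted tree automata by sharing subtrees. They also prove polynomial query lower bounds, as do Kruger, Garhewal and Vaandrager [9] for finite-state machines. To our knowledge, numbers of resets between the two extremes of [11] have not been studied.

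Shortest words without resets are a classical topic. Pierre [12] proved that the shortest word in the intersection of an $n$-state nondeterministic finite automaton with a fixed generator of the context-free languages has worst-case length $2^{\Theta(n^2/\log n)}$. Our gadgets are deterministic relatives of such constructions.

Several techniques below are borrowed. Lemma 1 adapts Angluin's approximate fingerprints, including her use of paired blocks [3]. Lemma 6 is the standard dimension argument for weighted word and tree automata [13, 14]. Our learner builds on the selectors and test words of [2, 11]. Its equivalences of graded precision resemble those used to learn cover automata [6].

## 2 Preliminaries

**Visibly pushdown automata.** The input alphabet $\Sigma$ is partitioned into calls $\Sigma_c$, local letters $\Sigma_l$ and returns $\Sigma_r$. A DVPA has finitely many states, an initial state, a set of accepting states and a stack alphabet $\Gamma$. The stack initially holds only the bottom symbol $\bot$. Transitions are total and have three forms:

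- On a local letter, the state and the letter determine the next state.
- On a call, they also determine one symbol of $\Gamma$ to be pushed.
- On a return, the next state also depends on the top symbol, which is popped unless it is $\bot$.

Acceptance depends only on the last state. The size $|\mathcal T|$ of an $n$-state DVPA $\mathcal T$ is polynomially related to $n+|\Sigma|+|\Gamma|$.

Words over $\Sigma$ are *standard*, and $\mathcal L(\mathcal T)$ is the set of standard words accepted by $\mathcal T$. Calls and returns are matched like brackets, and unmatched ones are *pending*. A standard word is *ascending* if it has no pending returns, and *well-matched* if it has no pending letters. The state reached over an ascending word does not depend on the initial stack. A well-matched word moreover leaves the stack unchanged.

**Control words.** For $u\in\Gamma^*$, the control letter $[u]$ sets the stack to $\bot u$, with the top on the right, and preserves the state. It has size $|u|+1$, while letters of $\Sigma$ have size $1$. A *control word* may use both kinds of letters, and its size is the sum of their sizes. A *$k$-reset word* has at most $k$ control letters. The *outcome* $\mathrm{out}_{\mathcal T}(w)$ consists of the acceptance bit and the stack content of $\mathcal T$ after $w$.

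**Queries.** The *$(k,K)$-framework*, for $0\le k\le K$, is given in Table 1. The learner knows $k$, $K$, $\Sigma$ and $\Gamma$. The stack alphabet of a hypothesis must contain $\Gamma$.

■ **Table 1** Queries about a target $\mathcal T$ in the $(k,K)$-framework.

| Query | Input | Output |
|---|---|---|
| membership | a $K$-reset word $w$ | the acceptance bit of $\mathcal T$ on $w$ |
| stack-content | a $K$-reset word $w$ | the stack of $\mathcal T$ after $w$ |
| equivalence | a DVPA $\mathcal A$ | YES if $\mathcal L(\mathcal A)=\mathcal L(\mathcal T)$; otherwise a $k$-reset word $w$ of minimal size with $\mathrm{out}_{\mathcal A}(w)\ne\mathrm{out}_{\mathcal T}(w)$ |

The learner *succeeds* when it receives YES; its final output counts as an equivalence query. Its *cost* is the sum of the sizes of the words and the numbers of states of the hypotheses that it submits. Answers and computation are free, so lower bounds on cost are also lower bounds on time.

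## 3 Difficulty of learning with few resets

We first isolate the properties that make a family of targets hard, and then construct such families. The proofs in this section also work, unchanged, if counterexamples are required to show a difference in acceptance.

**Hard families.** Fix $k\le K$ and $h\ge1$. A family of DVPA $\mathcal T_\sigma$ over common alphabets, indexed by $\sigma\in\mathbb F_2^{2h}$, is *$h$-hard* if the following hold.

- **(H1)** The languages $\mathcal L(\mathcal T_\sigma)$ are pairwise distinct, and the stack content after any control word is independent of $\sigma$.
- **(H2)** No $\mathcal T_\sigma$ accepts a $K$-reset word of size less than $2^h$.
- **(H3)** There are control words $v_0,\dots,v_{2h}$ and a map $f$ from $\mathbb F_2^{2h}$ to well-matched words such that all the words
$$W(x_1,y_1,\dots,x_h,y_h)=v_0\,f(x_1)\,v_1\,f(y_1)\,v_2\cdots f(y_h)\,v_{2h}$$
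are $k$-reset words of one size $\mu$. The automaton $\mathcal T_\sigma$ accepts such a word exactly when $\sigma\cdot x_i=\sigma\cdot y_i$ for all $i$. It accepts no $k$-reset word of size less than $\mu$.

► **Lemma 1.** *For every $h$-hard family there is a teacher with the following property. If a randomized learner succeeds on each target within cost $C$ with probability at least $1/2$, then $C\ge2^{h-2}$.*

**Proof.** We may assume that $C<2^h$, and we stop the learner before its cost exceeds $C$. To every query it can afford, we assign a *default answer* independent of $\sigma$. For membership and stack-content queries, the true answer is already independent of $\sigma$, by (H1) and (H2).

Consider a hypothesis $\mathcal A$. It has fewer than $2^h$ states. All targets have the same outcomes on $k$-reset words of size less than $\mu$. We distinguish three cases.

1. If $\mathcal A$ has a wrong outcome on one of these words, the default answer is a smallest such word.
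2. Otherwise, if $\mathcal A$ rejects some word $W(x_1,x_1,\dots,x_h,x_h)$, the default answer is that word. Every target accepts it.
3. Otherwise, the default answer is a word $W(x_1,y_1,\dots,x_h,y_h)$ accepted by $\mathcal A$ in which the vectors $x_i+y_i$ are linearly independent. Only a $2^{-h}$ fraction of the targets accept it.

To see that the word in case 3 exists, choose the pairs from left to right. We maintain that $\mathcal A$ accepts whenever each remaining pair consists of two equal vectors. After $i<h$ pairs, the span of their sums has $2^{2h-i}>2^h$ cosets. Start $\mathcal A$ in the configuration it has just before the next occurrence of $f$. There are $x,y$ in different cosets such that $f(x)$ and $f(y)$ lead to the same state. Both words are well-matched, so they lead to the same configuration. Hence the pair $(x,y)$ can replace $(y,y)$, and $x+y$ lies outside the span.

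In cases 2 and 3 there is no counterexample of size less than $\mu$. So in every case the default answer is legal, unless $\mathcal L(\mathcal A)=\mathcal L(\mathcal T_\sigma)$ or $\mathcal T_\sigma$ accepts the word from case 3. For uniformly random $\sigma$, this has probability at most $2^{-2h}+2^{-h}\le2^{1-h}$.

The teacher gives the default answer when it is legal, and any legal answer otherwise. Fix the learner's random choices, and consider its run on default answers. This run is independent of $\sigma$ and contains at most $C$ equivalence queries. The real run can succeed only if one of these default answers is illegal. Averaging over $\sigma$ and the random choices gives $1/2\le C\cdot2^{1-h}$. ◀

**A gadget with quadratically many doublings.** Let $h=m^2$. The gadget has $6m$ states, in three layers:
$$A_0,\dots,A_{m-1},\qquad M_0,\dots,M_{2m-1},\qquad Z_0,\dots,Z_{3m-1}.$$
For $i=\tau m+p$ with $0\le\tau,p<m$, put
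$$a_i=A_p,\qquad b_i=M_{p+\tau},\qquad z_i=Z_{p+2\tau}.$$
There are two *edges* with number $i$: the left edge from $a_i$ to $b_i$, and the right edge from $b_i$ to $z_i$. Each increases the subscript of the state by $\tau$.

An edge with number $0$ is crossed by reading any local letter. An edge $e$ with number $i\ge1$ has its own call letter $c_e$ and its own stack symbol $e$. At the source of $e$, the letter $c_e$ pushes $e$ and leads to $a_{i-1}$. At $z_{i-1}$, the only return letter $r$, with $e$ on top, leads to the end of $e$. Here and below, unspecified transitions lead to a rejecting sink, and unspecified calls push one fixed symbol.

Let $w_0$ consist of two local letters, and let
$$w_i=c_e\,w_{i-1}\,r\;c_{e'}\,w_{i-1}\,r,$$
where $e$ and $e'$ are the left and right edges with number $i$. The word $w_i$ leads from $a_i$ to $z_i$. It has $2^{i+1}$ positions with local letters, called *slots*, and these can be filled arbitrarily.

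► **Lemma 2.** *No well-matched word leading from $a_i$ to $z_i$ is shorter than $w_i$.*

**Proof.** We use induction on the length of the word, for all $i$ at once. Split the word into blocks, each a local letter or of the form $c\,y\,r$ with $y$ well-matched. Every block crosses an edge. A block crossing an edge with number $j$ has length at least $|w_j|/2$. This is clear for $j=0$. For $j\ge1$, its inner word leads from $a_{j-1}$ to $z_{j-1}$, so the block has length at least $|w_{j-1}|+2=|w_j|/2$.

Because of the layers, there are exactly two blocks. Write $i=\tau m+p$. The blocks increase the subscript by $\tau_1$ and $\tau_2$, where $\tau_1+\tau_2=2\tau$. If $\tau_1=\tau_2$, both edges have number $i$, and the length is at least $|w_i|$. Otherwise one of $\tau_1,\tau_2$ exceeds $\tau$. That edge has a number $j>i$, and its block alone has length at least $|w_j|/2>|w_i|$. ◀

**A chain of gadgets.** Take $K+1$ copies of the gadget, sharing letters and stack symbols, and add states $\ell_0,\dots,\ell_{K+1}$. The initial state is $\ell_0$. At $\ell_{j-1}$, a new call letter pushes a new symbol $\diamond$ and leads to $a_{h-1}$ in copy $j$. At $z_{h-1}$ in copy $j$, popping $\diamond$ leads to $\ell_j$.

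A $K$-reset word that reaches $\ell_{K+1}$ passes through all the copies in order. Hence it passes through some copy without a reset. Inside that copy, the run neither pushes nor pops $\diamond$, so the entering call is matched with the exiting return. By Lemma 2, the word between them has length at least $|w_{h-1}|\ge2^h$.

It remains to hide $\sigma$ in the slots.

► **Theorem 3.** *Let $0\le k\le K$, $1\le K\le n/168$ and $m=\lfloor n/(42K)\rfloor$. There are a family of DVPA with at most $n$ states and alphabets of size $O(m^2)$, and a teacher in the $(k,K)$-framework, such that every randomized learner needs cost at least $2^{m^2-2}$ to succeed on each target with probability at least $1/2$.*

**Proof.** We have $m\ge4$ and $h=m^2\ge16$. Use the local letters $0,g_1,\dots,g_{2h},\#$. Let $\mathcal D_\sigma$ be a finite automaton with states *even* (initial), *odd* and *failed* (absorbing). The letter $g_i$ swaps *even* and *odd* if $\sigma_i=1$. The letter $\#$ sends *odd* to *failed*. All other transitions are loops.

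Let $\mathcal T_\sigma$ be the product of the chain with $\mathcal D_\sigma$. It accepts when the chain is in $\ell_{K+1}$ and $\mathcal D_\sigma$ has not failed. It has $3((K+1)(6m+1)+2)\le42Km\le n$ states. Its stack is independent of $\sigma$, and the discussion of the chain gives (H2).

For (H3), take a smallest $k$-reset word leading the chain to $\ell_{K+1}$, and let $\mu$ be its size. It passes through some copy without a reset. By Lemma 2, we may assume that it does so along $w_{h-1}$. Change all its local letters to $0$.

Put $j=\lfloor h/2\rfloor-1$. The word $w_{h-1}$ contains $2^{\lceil h/2\rceil}\ge3h$ disjoint occurrences of $w_j$, each with $2^{\lfloor h/2\rfloor}\ge2h$ slots. Let $f(x)$ be $w_j$ with $g_i$ in slot $i$ whenever the $i$-th bit of $x$ is $1$, and with $0$ in all other slots. Group the first $3h$ occurrences into consecutive triples. Fill the $i$-th triple with $f(x_i)$, then $f(y_i)$, then a copy of $w_j$ with $\#$ in one slot and $0$ in the others. The resulting words satisfy (H3).

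The same construction with $k=0$ gives standard words, and these show that the languages are distinct. So the family is $h$-hard, and Lemma 1 applies. ◀

### 3.1 Fixed alphabets

The gadget names each edge by a letter. We can instead spell out an edge in binary, at the price of a logarithmic factor in the number of states. We use the following form of Büchi's theorem [4]: every relation that is first-order definable in $(\mathbb N,+)$ is recognized by a finite automaton reading zero-padded binary expansions in parallel, lowest bit first.

► **Theorem 4.** *There are fixed alphabets $\Sigma,\Gamma$ with the following property. For all $0\le k\le K$ with $K\ge1$, and every power of two $m\ge2$, the cost bound $2^{m^2-2}$ of Theorem 3 holds for a family of DVPA over $\Sigma,\Gamma$ with $O(Km\log m+m^4)$ states.*

**Proof.** Let $D=\log_2m+2$, so that all subscripts have $D$ bits. For each side, left or right, consider the quadruples $(x,y,x',y')$ such that an edge of that side with some number $i\ge1$ goes from subscript $x$ to subscript $y$, and $a_{i-1}=A_{x'}$, $z_{i-1}=Z_{y'}$.

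This relation is definable in $(\mathbb N,+)$ with $m$ as a fifth variable. Indeed, the predecessor of $(\tau,p)$ is $(\tau,p-1)$ if $p>0$, and $(\tau-1,m-1)$ otherwise. The $D$-bit expansion of $m$ is the only word of length $D$ in $0^*10$. Hence one deterministic finite automaton, independent of $m$, checks the $D$-bit expansions of the quadruples.

The new gadget has *main* states $A_x,M_x,Z_x$ for $x<2^D$. Edges with number $0$ are unchanged. The other edges are implemented as follows.

- From $A_x$ (left side) or $M_x$ (right side), the automaton reads exactly $D$ calls. Each call letter gives the next bits of $y$, $x'$ and $y'$. The automaton pushes the side and the bits of $y$ and $y'$. Its state holds the side, the bit position, the state of the checker, and a register in which $x$ is gradually overwritten by $x'$. If the checker accepts, the last call leads to $A_{x'}$.
- From $Z_z$, with such a symbol on top, it reads exactly $D$ returns. It compares a register, initially $z$, with the popped bits of $y'$, and overwrites it with those of $y$. If all bits agree, it ends in $M_y$ or $Z_y$, according to the side.

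This takes $O(D2^D)=O(m\log m)$ states. By induction on length, a well-matched word that starts in a main state and avoids the sink ends in a main state, and splits into blocks that cross edges. A block for an edge with number $i\ge1$ consists of $D$ calls, a well-matched word from $a_{i-1}$ to $z_{i-1}$, and $D$ returns. Every edge can be crossed in this way. Thus Lemma 2 holds with $|w_i|=2|w_{i-1}|+4D$, by the same proof. We form the chain as before.

From $\ell_{K+1}$, let $\mathcal T_\sigma$ read exactly $4h^2$ local letters from $\{0,1\}$. It interprets them as vectors $x_1,y_1,\dots,x_h,y_h\in\mathbb F_2^{2h}$, and accepts if $\sigma\cdot x_i=\sigma\cdot y_i$ for all $i$. This needs $O(h^2)=O(m^4)$ further states, and (H1) and (H2) hold. For (H3), let $v_0$ be a smallest $k$-reset word reaching $\ell_{K+1}$, let the other $v_i$ be empty, and let $f(x)$ list the bits of $x$. Lemma 1 completes the proof. ◀

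## 4 Short counterexamples

We now show that the exponent in Theorem 3 has the right order. From here on, it matters that a counterexample may show a difference in stack content.

► **Example 5.** Take a chain with a single gadget, accepting in $\ell_1$. Take a second automaton that differs only in its first call, where it pushes a symbol on which every return leads to the sink. A reset inside the gadget makes the two configurations equal. Hence every word accepted by exactly one of the automata has size at least $2^h$, however many resets it has. Their stacks, in contrast, differ after one letter.

**Label words.** As in [11, Section 5], we label transitions with elements of
$$\Lambda=(\Sigma_c\times\Gamma)\cup\Sigma_l\cup(\Sigma_r\times(\Gamma\cup\{\bot\})).$$
A call label records the symbol pushed, and a return label records the symbol required on top. A word $z\in\Lambda^*$ is *feasible* if these stack operations can be executed from some stack content. In that case they can be executed from some $\bot u$ with $|u|\le|z|$. Factors of feasible words are feasible.

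Put $\lambda(d)=3d\cdot3^{d^2}$. Matrices act on row vectors from the right.

► **Lemma 6.** *Let $M\colon\Lambda^*\to\mathbb Q^{d\times d}$ be a morphism, $\alpha$ a row vector and $\beta$ a column vector. If $\alpha M(z)\beta\neq0$ for some feasible $z$, then this holds for a feasible $z$ of length at most $\lambda(d)$.*

**Proof.** Let $\mathcal B_0=\{\epsilon\}\cup\Sigma_l$, and
$$\mathcal B_{i+1}=\mathcal B_i\mathcal B_i\cup\{(c,B)\,x\,(r,B): x\in\mathcal B_i,\ c\in\Sigma_c,\ r\in\Sigma_r,\ B\in\Gamma\}.$$
These sets increase; let $\mathcal B$ be their union. The span of $M(\mathcal B_{i+1})$ is determined by the span of $M(\mathcal B_i)$. Hence $M(\mathcal B_{d^2})$ and $M(\mathcal B)$ have the same span. Words in $\mathcal B_{d^2}$ have length at most $3^{d^2}$.

The feasible words are exactly those in $Y_1^*Y_2^*Y_3^*$, where
$$Y_1=\mathcal B\cup(\Sigma_r\times\Gamma),\quad Y_2=\mathcal B\cup(\Sigma_r\times\{\bot\}),\quad Y_3=\mathcal B\cup(\Sigma_c\times\Gamma).$$
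By multilinearity, some word keeps a nonzero value when $\mathcal B$ is replaced by $\mathcal B_{d^2}$. Closing a subspace of $\mathbb Q^d$ under a set of matrices takes at most $d$ rounds. So at most $d$ factors from each $Y_j$ are needed. ◀

The next lemma is the key step. Its length bound depends only on the number of *new* dimensions, although the old subspace need not be invariant under any letter.

► **Lemma 7.** *Let $M\colon\Lambda^*\to\mathbb Q^{N\times N}$ be a morphism, $V\subseteq\mathbb Q^N$ a subspace and $d\ge0$. Put*
$$V'=\operatorname{span}\{vM(z): v\in V,\ z\text{ feasible},\ |z|\le\lambda(d+2)\}.$$
*If $\dim V'-\dim V\le d$, then $VM(z)\subseteq V'$ for every feasible $z$.*

**Proof.** Suppose not, and let $z$ be a shortest feasible word with $VM(z)\not\subseteq V'$. Then $|z|>\lambda(d+2)$. Choose $v\in V$ and a column vector $\varphi$ with $V'\varphi=0$ and $vM(z)\varphi\ne0$.

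Write $V'=V\oplus U$, and let $\Pi$ be a projection of $\mathbb Q^N$ onto $U$ that vanishes on $V$. Then $x-x\Pi\in V$ for all $x\in V'$. For a nonempty word $y=y_1\cdots y_j$, define
$$g(y)=v\,M(y_1)\,\Pi\,M(y_2)\,\Pi\cdots\Pi\,M(y_j).$$
We claim that if $y$ is feasible and $j\le|z|$, then
$$vM(y)-g(y)\ \in\ \sum_{i=2}^{j}VM(y_i\cdots y_j)\ \subseteq\ V'. \tag{1}$$
The inclusion on the right follows from the minimality of $z$. We prove the membership by induction on $j$; for $j=1$ the difference is zero. Consider a feasible word $ya$ with $|ya|\le|z|$. Minimality gives $vM(y)\in V'$, so $g(y)\in V'$ by (1), and hence $g(y)-g(y)\Pi\in V$. The claim for $ya$ now follows from
$$vM(ya)-g(ya)=\bigl(vM(y)-g(y)\bigr)M(a)+\bigl(g(y)-g(y)\Pi\bigr)M(a).$$

Factor $\Pi=EF$, where $E$ has $\dim U\le d$ columns, and define a morphism $M'$ by
$$M'(a)=\begin{pmatrix}0&vM(a)E&vM(a)\varphi\\0&FM(a)E&FM(a)\varphi\\0&0&0\end{pmatrix}.$$
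Its dimension is at most $d+2$. The top right entry of $M'(y)$ is $g(y)\varphi$ for nonempty $y$, and $0$ for $y=\epsilon$. By (1), this entry is nonzero for $y=z$. By Lemma 6, it is nonzero for some feasible $y$ with $|y|\le\lambda(d+2)<|z|$. Then (1) gives $vM(y)\varphi\ne0$. But $vM(y)\in V'$ by the definition of $V'$, a contradiction. ◀

► **Theorem 8.** *Let $\mathcal A$ and $\mathcal T$ be DVPA over the same alphabets, with $N$ states in total and $\mathcal L(\mathcal A)\neq\mathcal L(\mathcal T)$. For every $k\ge1$, their outcomes differ on a $k$-reset word of size at most $k\,(2\lambda(\lfloor N/k\rfloor+2)+1)$.*

**Proof.** For $a\in\Lambda$, let $M(a)$ be the adjacency matrix of the transitions labelled $a$ in the disjoint union of the two automata. Let $\alpha$ be the difference of the unit vectors of the initial states. Let $\beta$ be the characteristic vector of the accepting states. By determinism, $\alpha M(z)\beta\ne0$ holds exactly when one automaton has an accepting path labelled $z$ and the other has none. The accepting run on a word from the symmetric difference of the languages gives a feasible $z$ of this kind.

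Put $d=\lfloor N/k\rfloor$. Let $V_0$ be spanned by $\alpha$, and let $V_{j+1}=V_j'$, as defined in Lemma 7. Since $k(d+1)>N$, some $j<k$ has $\dim V_{j+1}-\dim V_j\le d$. As $\alpha\in V_j$, Lemma 7 gives $\alpha M(z)\in V_{j+1}\subseteq V_k$. Hence there are feasible words $z_1,\dots,z_k$, each of length at most $\lambda(d+2)$, with $\alpha M(z_1\cdots z_k)\beta\neq0$.

Let $x_i$ be the sequence of input letters of $z_i$. Choose $u_i$ with $|u_i|\le|z_i|$ such that $z_i$ can be executed from $\bot u_i$. On the word $w=[u_1]x_1\cdots[u_k]x_k$, one automaton follows the labels $z_1\cdots z_k$ and accepts. If the other follows them too, it rejects $w$. Otherwise, its first deviation is a call that pushes a different symbol, and the stacks differ after that prefix of $w$. ◀

## 5 Learning with few resets

Theorem 8 bounds the resets in counterexamples, but not in queries. Running $L^*$ on label words may add a reset whenever a selector or a test word is extended, so resets accumulate. We avoid this by letting the return transitions of a hypothesis be only approximately correct. The precision we guarantee decreases at each reset of a counterexample, and it lasts for $k$ resets.

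**Selectors and tests.** A *test* is a control word that starts with a control letter. If it has $\rho$ control letters, its *rank* is $2\rho-1$ when it starts with $[\epsilon]$, and $2\rho$ otherwise. Put $R=2k+4$.

The algorithm keeps a set $S$ of $k$-reset words, called *selectors*, and a set $C$ of tests of rank at most $R$. Initially,
$$S=\{\epsilon\},\qquad C=\{[\epsilon]\}\cup\{[\epsilon]c:c\in\Sigma_c\}.$$
For $0\le j\le R$, write $v\equiv_jv'$ if $\mathrm{out}_{\mathcal T}(vt)=\mathrm{out}_{\mathcal T}(v't)$ for all $t\in C$ of rank at most $j$. We abbreviate $\equiv_R$ to $\equiv$.

These relations depend only on the states of $\mathcal T$ reached by $v$ and $v'$, and they become finer as $j$ grows. By the choice of the initial tests, $\equiv_1$-equivalent states agree on acceptance and push the same symbols.

Let $X$ consist of $\epsilon$, the letters of $\Sigma$, and all standard factors of the counterexamples received so far. The *rows* are the following words:

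- **(a)** the prefixes of these counterexamples;
- **(b)** $sx$, for $s\in S$ and ascending $x\in X$;
- **(c)** $s[u]r$, for $s\in S$, $u\in\Gamma\cup\{\epsilon\}$ and $r\in\Sigma_r$.

The tests *derived* from $t=[u]y\in C$ are:

1. $[u]xy$, for well-matched $x\in X$;
2. $[uB]ry$, for $B\in\Gamma$ and $r\in\Sigma_r$;
3. $[\epsilon]ry$, for $r\in\Sigma_r$, provided that $u=\epsilon$;
4. $[\epsilon]xt$, for $x\in X$.

Before each equivalence query, the algorithm applies two rules for as long as possible.

- *Closing.* If a row of type (a) or (b) is not $\equiv$-equivalent to a selector, add it to $S$.
- *Splitting.* If a derived test of rank $j\le R$ has different outcomes after two $\equiv_j$-equivalent rows, add it to $C$.

► **Lemma 9.** *Suppose that neither rule applies, and let $v\equiv_jv'$ be rows. Let $x\in X$, $B\in\Gamma$ and $r\in\Sigma_r$.*

- *(i) If $x$ is well-matched, then $vx\equiv_jv'x$.*
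- *(ii) If $j$ is even, then $v[B]r\equiv_jv'[B]r$.*
- *(iii) If $j$ is odd, then $v[\epsilon]r\equiv_jv'[\epsilon]r$.*
- *(iv) If $j$ is odd and $x$ is ascending, then $vx\equiv_{j-1}v'x$.*

**Proof.** Let $t=[u]y\in C$ be a test relevant to the conclusion. In each case, applying $t$ after the extension has the same outcome as applying a derived test of rank at most $j$ before it. Such a test cannot separate $v$ and $v'$.

For (i), use $[u]xy$, which has the rank of $t$. For (ii), use $[uB]ry$, whose rank is that of $t$ rounded up to an even number. For (iii), use $[\epsilon]ry$ if $u=\epsilon$. If $u\neq\epsilon$, then $t$ has even rank at most $j-1$, and we use $[\epsilon]rt$. For (iv), the test $t$ has at most $(j-1)/2$ control letters, so $[\epsilon]xt$ has rank at most $j$. ◀

**Generating automata.** The hypothesis $\mathcal A$ has the set of states $S$, and $\epsilon$ is initial. A selector is accepting if $\mathcal T$ accepts it. The transitions from $s\in S$ are as follows.

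- On a local letter or a call $a$, go to the selector $\equiv$-equivalent to $sa$. For a call, push the symbol that $\mathcal T$ pushes on $a$ after $s$.
- On a return $r$, let $u$ be the top symbol, or $u=\epsilon$ if the top is $\bot$. Go to a selector $s'$ with $s'\equiv_js[u]r$ for the largest possible $j\le R$. Ties are broken by a fixed order.

Return transitions are always defined, since $\equiv_0$ relates all words. The automaton $\mathcal A$ depends only on $S$ and $C$. The algorithm submits it and, unless the answer is YES, records the counterexample and repeats.

► **Lemma 10.** *If neither rule applies, then $\mathcal A$ and $\mathcal T$ have the same outcome on every recorded counterexample.*

**Proof.** Write $\mathcal A(s,x)$ for the state that $\mathcal A$ reaches from $s$ over an ascending word $x$. Write $\mathcal A(v)$ for the state it reaches over $v$ from its initial configuration.

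*Step 1. For $s\in S$ and well-matched $x\in X$, we have $\mathcal A(s,x)\equiv sx$.*

We use induction on $|x|$; note that $X$ is closed under factors. The claim is clear for $\epsilon$ and for local letters. For a concatenation of two nonempty well-matched words, it follows from the induction hypothesis and Lemma 9(i).

Let $x=cyr$ with $y$ well-matched, and let $B$ be the symbol pushed on $c$ after $s$. Put $s_1=\mathcal A(s,c)$ and $s_2=\mathcal A(s_1,y)$. We have $s_1\equiv sc$, so the induction hypothesis and Lemma 9(i) give $s_2\equiv s_1y\equiv scy$. The word $scy$ is a row and $R$ is even, so Lemma 9(ii) gives
$$s_2[B]r\equiv scy[B]r\equiv sx.$$
The row $sx$ is $\equiv$-equivalent to a selector. Thus this return transition is chosen with $j=R$, and $\mathcal A(s,x)\equiv sx$.

*Step 2. Let $v$ be a prefix of a recorded counterexample, with $i$ control letters. Then both automata have the same stack after $v$, and $\mathcal A(v)\equiv_{R-2i-2}v$.*

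Since $i\le k$, we have $R-2i-2\ge2$. So this claim also gives agreement on acceptance, and implies the lemma. We prove it by induction on the length of $v$. The stacks agree because, before the last letter, they agreed and the states were $\equiv_1$-equivalent.

Put $j=R-2i$, which is even. Write $v=v_0xx'$, where $v_0$ ends with the last control letter of $v$, or is empty if $i=0$. The word $x$ ends with the last pending return of $xx'$, or is empty if there is none. Thus $x'$ is ascending. We have $\mathcal A(v_0)\equiv_jv_0$. This is trivial for $i=0$, and otherwise follows from the induction hypothesis, as control letters preserve states.

The word $x$ consists of well-matched blocks and pending returns. The pending returns that pop a symbol of $\Gamma$ precede those that see $\bot$. We go through $x$ and maintain $s\equiv_{j'}v'$, where $v'$ is the current prefix and $s=\mathcal A(v')$. We start with $j'=j$, and lower $j'$ to $j-1$ just before the first return that sees $\bot$.

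- A well-matched block preserves the invariant, by Step 1 and Lemma 9(i).
- For a pending return $r$, let $u$ describe the top of the stack as in the definition of $\mathcal A$. Lemma 9(ii) or (iii) gives $s[u]r\equiv_{j'}v'[u]r\equiv v'r$. The prefix $v'r$ is $\equiv$-equivalent to a selector. Hence the selector chosen by $\mathcal A$ is $\equiv_{j'}$-equivalent to $s[u]r$, and so to $v'r$.

It follows that $s_0=\mathcal A(v_0x)$ satisfies $s_0\equiv_{j-1}v_0x$. By Lemma 9(iv), $s_0x'\equiv_{j-2}v$.

Finally, write $x'=y_1\cdots y_q$, where each factor is a call or is well-matched. Put $s_p=\mathcal A(s_{p-1},y_p)$ for $1\le p\le q$. By the definition of $\mathcal A$ and Step 1, we have $s_p\equiv s_{p-1}y_p$. Both words are rows, so Lemma 9(iv) gives
$$s_p\,y_{p+1}\cdots y_q\ \equiv_{j-2}\ s_{p-1}\,y_p\cdots y_q.$$
By transitivity, $\mathcal A(v)=s_q\equiv_{j-2}s_0x'\equiv_{j-2}v$. ◀

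**Complexity.** Let $\mathcal T$ have $n$ states. Selectors reach distinct states of $\mathcal T$, so $|S|\le n$. Each splitting strictly refines one of $\equiv_1,\dots,\equiv_R$ on the states of $\mathcal T$, so there are at most $Rn$ splittings.

Every counterexample triggers at least one rule. Otherwise the hypothesis would stay the same, and by Lemma 10 it would be correct on its own counterexample. So there are $O(Rn)$ equivalence queries.

Let $\mu\ge1$ bound the sizes of the counterexamples. One application of a rule increases the largest size of a selector or test by at most $\mu+2$. Hence the numbers and sizes of rows and derived tests, and the running time, are polynomial in $|\mathcal T|$, $k$ and $\mu$.

Rows of types (a) and (b), and therefore all selectors, have at most $k$ control letters. Rows of type (c) have at most $k+1$. Tests of rank at most $R$ have at most $k+2$. Thus every query has at most $2k+3$ control letters.

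Every hypothesis has at most $n$ states and the same alphabets as $\mathcal T$. For $1\le k\le n$, Theorem 8 therefore gives $\mu\le k\cdot2^{O(n^2/k^2)}$. We have proved the following.

► **Theorem 11.** *For $1\le k\le n$, every DVPA $\mathcal T$ with $n$ states can be learned deterministically in the $(k,2k+3)$-framework in time $2^{O(n^2/k^2)}\cdot|\mathcal T|^{O(1)}$.*

For the same framework, Theorem 3 gives the lower bound $2^{\Omega(n^2/k^2)}$ whenever $2k+3\le n/168$. We can now locate the point at which learning becomes tractable.

► **Corollary 12.** *Let $k\le K$ be functions of the number $n$ of states of the target. Learning in time polynomial in $|\mathcal T|$ is possible in a $(k,K)$-framework with $K=O(n/\sqrt{\log n})$. In every $(k,K)$-framework, it requires $K=\Omega(n/\sqrt{\log n})$. Over the fixed alphabets of Theorem 4, it requires $K=\Omega(n/(\sqrt{\log n}\,\log\log n))$.*

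**Proof.** For the first claim, apply Theorem 11 with $k=\lceil n/\sqrt{\log_2 n}\rceil$. For the others, we may assume that $K\ge1$, and we pad the targets to exactly $n$ states.

Suppose that $K\sqrt{\log n}/n\to0$ along some sequence of $n$. The targets of Theorem 3 have size polynomial in $n$, and along this sequence they require cost $n^{\omega(1)}$.

Suppose now that $K\sqrt{\log n}\,\log\log n/n\to0$ along some sequence. Fix a constant $c\ge1$, and let $m$ be the least power of two above $c\sqrt{\log_2n}$. For large $n$ in the sequence, the targets of Theorem 4 have at most $n$ states and require cost at least $n^{c^2}/4$. As $c$ is arbitrary, no polynomial bounds the cost. ◀

## 6 Future work

We have determined how the cost of learning DVPA with uncompressed queries depends on the number of resets. Two gaps remain.

**Fixed alphabets.** Here our bounds on the threshold differ by a factor $O(\log\log n)$. Pierre's theorem [12] shows that fixing the alphabets saves a logarithmic factor in the exponent for shortest accepted words. We do not know whether a similar saving is possible in Lemma 6.

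**Equal budgets.** Our learner uses about twice as many resets as the teacher, because a query joins a selector to a test. Does the bound of Theorem 11 also hold in the $(k,k+1)$-framework?

## References

1. Rajeev Alur and P. Madhusudan. Adding nesting structure to words. *J. ACM*, 56(3):16:1–16:43, 2009.
2. Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
3. Dana Angluin. Negative results for equivalence queries. *Machine Learning*, 5(2):121–150, 1990.
4. J. Richard Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.*, 6:66–92, 1960.
5. Olivier Gauwin, Anca Muscholl, and Michael Raskin. Minimization of visibly pushdown automata is NP-complete. *Log. Methods Comput. Sci.*, 16(1), 2020.
6. Florentin Ipate. Learning finite cover automata from queries. *J. Comput. Syst. Sci.*, 78(1):221–244, 2012.
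7. Malte Isberner. *Foundations of Active Automata Learning: An Algorithmic Perspective*. PhD thesis, TU Dortmund, 2015.
8. Xiaodong Jia and Gang Tan. V-Star: Learning visibly pushdown grammars from program inputs. *Proc. ACM Program. Lang.*, 8(PLDI):2003–2026, 2024.
9. Loes Kruger, Bharat Garhewal, and Frits Vaandrager. Lower bounds for active automata learning. In *ICGI 2023*, PMLR 217, pages 157–180, 2023.
10. Ines Marušić and James Worrell. Complexity of equivalence and learning for multiplicity tree automata. *J. Mach. Learn. Res.*, 16:2465–2500, 2015.
11. Jakub Michaliszyn and Jan Otop. Learning deterministic visibly pushdown automata under accessible stack. In *MFCS 2022*, LIPIcs, pages 74:1–74:16, 2022.
12. Laurent Pierre. Rational indexes of generators of the cone of context-free languages. *Theor. Comput. Sci.*, 95(2):279–305, 1992.
13. Marcel-Paul Schützenberger. On the definition of a family of automata. *Information and Control*, 4:245–270, 1961.
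14. Helmut Seidl. Deciding equivalence of finite tree automata. *SIAM J. Comput.*, 19(3):424–437, 1990.
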